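# Approximate Extended Formulations for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many constraints are needed to approximate an arbitrary symmetric norm, a class that includes the k-support and OWL norms. Every symmetric norm on $\mathbb{R}^n$ has a linear formulation with $O_\delta(n)$ inequalities that is accurate to a factor $2+\delta$. For a factor $1+\varepsilon$, with $\varepsilon$ between $1/n$ and a small constant, the worst-case size is $n^{\Theta(1/\sqrt{\varepsilon})}$. More generally, fix $d$ and consider norms on $n\times d$ matrices that are invariant under signed permutations of the rows. Their worst-case size is $n^{\Theta(\varepsilon^{-d/2})}$ for $\varepsilon$ between $n^{-1/d}$ and a small constant depending on $d$. The upper bounds use only linear constraints. The lower bounds come from a counting argument, and hold even when semidefinite, $\ell_p$ and exponential cone constraints are allowed.

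## 1 Introduction

A norm on $\mathbb{R}^n$ is *symmetric* if it is unchanged by permuting coordinates and flipping signs. Regularizers for cardinality-based sparsity typically have this property. Two examples are the k-support norm [2] and the ordered weighted $\ell_1$ (OWL) norm [21],

$$\|x\|_w=\max_{\pi}\sum\nolimits_{i\in[n]}|x_i\,w_{\pi(i)}|,$$

where $\pi$ ranges over permutations. Lim [15] gave exact formulations for them with $O(n\log k)$ and $O(n\log n)$ constraints, using the sorting network construction of Goemans [12]. That approach reduces any symmetric norm to its restriction to sorted vectors (see also [13]), but the restriction must then be modeled by hand.

We ask what symmetry alone guarantees, and we allow several variables per feature, as in multi-task regression. A norm on $\mathbb{R}^{n\times d}$ is *row-symmetric* if $\|gX\|=\|X\|$ for every signed permutation matrix $g$. Examples include mixed $\ell_p/\ell_q$ norms, the trace norm, and their sums and infimal convolutions. Symmetric norms are the case $d=1$.

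We give two constructions and a lower bound.

- For fixed $d$, every row-symmetric norm has a $(1+\varepsilon)$-approximate linear formulation of size $(n/\varepsilon)^{O(\varepsilon^{-d/2})}$ (Theorem 2.1).
- Every symmetric norm has a $(2+\delta)$-approximate linear formulation of size $O_\delta(n)$ (Theorem 3.1).
- For fixed $d$ and $n^{-1/d}\le\varepsilon\le c(d)$, some row-symmetric norm requires size $n^{\Omega(\varepsilon^{-d/2})}$, even with semidefinite constraints and arbitrary three-dimensional convex constraints (Theorem 4.1).

So polynomial size is available at every fixed accuracy, and we determine the exponent up to a constant factor. Size polynomial in both $n$ and $1/\varepsilon$ is impossible in general.

**Earlier bounds.** The Euclidean norm has formulations of size $O(n\log(1/\varepsilon))$ [4]. General norms need exponential size at any constant factor [16], as do norms that are only sign-invariant [19].

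The closest results are those of Andoni et al. [1] and Chakrabarty and Swamy [8]. They approximate a symmetric norm within $1+\varepsilon$ by a maximum of $n^{O(\log(1/\varepsilon)/\varepsilon)}$ and $n^{O(1/\varepsilon)}$ OWL norms respectively. We show that the right number is $n^{\Theta(1/\sqrt\varepsilon)}$ for $1/n\le \varepsilon\le c$. Both earlier arguments round sorted vectors, and we know of no earlier polynomial bound for $d\ge2$, where rows have no natural order.

**Preliminaries.** A *linear formulation of size $N$* for a set $P$ expresses $P$ as the projection of a set defined by linear equations and $N$ linear inequalities. It is *$D$-approximate* for a norm with unit ball $B$ if $B\subseteq P\subseteq DB$. Homogenizing it approximates the cone $\{(X,\lambda):\|X\|\le\lambda\}$ within the same factor.

We write $x_i\in\mathbb{R}^d$ for the rows of $X$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Hidden constants may depend on $d$ only, unless indicated otherwise.

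The matrix version of the OWL norm is the seminorm

$$\|X\|_W:=\max_g\,\langle X,gW\rangle=\max_\pi\sum\nolimits_{i}|\langle x_i,w_{\pi(i)}\rangle|. \tag{1}$$

Every row-symmetric norm satisfies $\|X\|_W\le\|X\|\,\|W\|_*$. By duality for bipartite matching, $\|X\|_W\le\lambda$ holds exactly when there are $\alpha,\beta\in\mathbb{R}^n_+$ with

$$\alpha_i+\beta_k\ge|\langle x_i,w_k\rangle|\ \text{ for } i,k\in[n],\qquad \sum\nolimits_i(\alpha_i+\beta_i)\le\lambda. \tag{2}$$

For fixed $W$, this is a linear formulation of size $O(n^2)$.

## 2 Extended Formulations via Matching Rows

**Theorem 2.1.** *Fix $d\ge1$. For every $n\ge2$, $\varepsilon\in(0,1]$ and row-symmetric norm on $\mathbb{R}^{n\times d}$, there is a set $\mathcal W$ of at most $(n/\varepsilon)^{O(\varepsilon^{-d/2})}$ matrices such that*

$$(1+\varepsilon)^{-1}\|X\|\le\max_{W\in\mathcal W}\|X\|_W\le\|X\|\qquad\text{for all }X.$$

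*Hence the norm has a $(1+\varepsilon)$-approximate linear formulation of size $(n/\varepsilon)^{O(\varepsilon^{-d/2})}$.*

We start from an idea of Dudley [10] and Bronshtein and Ivanov [6]: if a boundary point and its normal are approximated together, the two errors multiply. Our task is to measure these errors so that, up to symmetry, only polynomially many cases remain.

**Contact pairs.** Call $(X,W)$ a *contact pair* if $\|X\|=\|W\|_*=\langle X,W\rangle=1$. Every $X$ of norm one belongs to such a pair. Let $e_i:=\langle x_i,w_i\rangle$, so that $\sum_ie_i=1$.

Since $\|X\|_W=1$, the system (2) is feasible with $\lambda=1$. Summing the inequalities $\alpha_i+\beta_i\ge e_i$ shows that they are all equalities. It follows that for all $i,k$,

$$e_i\ge0,\qquad |\langle x_i,w_k\rangle|\le e_i+e_k,\qquad \langle x_i-x_k,\,w_i-w_k\rangle\ge0. \tag{3}$$

Given another contact pair $(X',W')$ and a partial matching $M$ between the rows of the two pairs, define

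$$\operatorname{cost}(M):=\sum_{(i,k)\in M}\langle x_i-x'_k,\,w_i-w'_k\rangle+\sum_{i\text{ unmatched}}e_i+\sum_{k\text{ unmatched}}e'_k .$$

**Lemma 2.2.** *We have $\|X\|_{W'}\ge1-\operatorname{cost}(M)$.*

*Proof.* Expanding gives $\operatorname{cost}(M)=2-\sum_M\langle x_i,w'_k\rangle-\sum_M\langle x'_k,w_i\rangle$. By (1), the first sum is at most $\|X\|_{W'}$ and the second is at most $\|X'\|_W\le1$. ∎

**Choosing coordinates at each scale.** Let $\nu(v)$ be the norm of a matrix with one row equal to $v$ and all others zero. By John's theorem, after a linear change of coordinates in $\mathbb{R}^d$ we have $|v|\le\nu(v)\le\sqrt d\,|v|$. Such a change does not affect the statement of the theorem. By sign invariance, setting rows to zero cannot increase the norm. Every contact pair therefore has $|x_i|\le1$ and $|w_i|\le\sqrt d$.

Fix a contact pair and let $J:=\lceil\log_2(n/\varepsilon)\rceil$. Row $i$ has *level* $j\in\{0,\dots,J-1\}$ if $2^{-j-1}<e_i\le2^{-j}$. The values $e_i$ of the rows without a level sum to at most $\varepsilon$. With $U$ the Euclidean unit ball of $\mathbb{R}^d$, define the centrally symmetric convex bodies

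$$B_j:=\{v\in U:\ |\langle v,w_k\rangle|\le e_k+2^{-j}\ \text{ for all }k\in[n]\}.$$

They satisfy $U/\sqrt d\subseteq B_0\subseteq U$ and $B_j/2\subseteq B_{j+1}\subseteq B_j$.

We choose invertible matrices $T_0,\dots,T_{J-1}$ with

$$U/(2\sqrt d)\subseteq T_jB_j\subseteq U, \tag{4}$$

starting from $T_0=I$. Fix a finite $1/(4\sqrt d)$-net $\mathcal T$, in operator norm, of the $d\times d$ matrices of operator norm at most $3\sqrt d$. Given $T_j$, the body $B=T_jB_{j+1}$ lies between $U/(4\sqrt d)$ and $U$. John's theorem gives $S_0$ with $U/\sqrt d\subseteq S_0B\subseteq U$, so $\|S_0\|_{\rm op}\le4\sqrt d$ and $\|S_0^{-1}\|_{\rm op}\le\sqrt d$. Take $S\in\mathcal T$ nearest to $\frac34S_0$. The singular values of $SS_0^{-1}$ lie in $[\frac12,1]$, so $T_{j+1}:=ST_j$ satisfies (4).

Over all contact pairs, at most $|\mathcal T|^J=2^{O(J)}$ sequences $(T_j)$ arise.

For a row $i$ of level $j$, set

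$$p_i=(a_i,b_i):=\Big(T_jx_i,\ \frac{2^j}{4\sqrt d}\,T_j^{-\top}w_i\Big). \tag{5}$$

By (3) we have $x_i\in B_j$, so $|a_i|\le1$. Also $|\langle v,w_i\rangle|\le2^{1-j}$ for $v\in B_j$, so (4) gives $|b_i|\le1$. Thus $p_i\in[-1,1]^{2d}$.

**Signatures.** Repeated bisection partitions $[-1,1]^{2d}$ into dyadic cubes of side $2^{1-t}$ at depth $t=0,1,\dots$. The points of one level occupy few of these cubes. Indeed, for two rows of the same level, (3) gives $\langle a_i-a_k,b_i-b_k\rangle\ge0$. As in Minty's parametrization of monotone sets [17], this implies

$$|p_i-p_k|\le|(a_i+b_i)-(a_k+b_k)|.$$

Split $[-2,2]^d$ into $2^{dt}$ equal cubes and group the rows according to the cube containing $a_i+b_i$. The points $p_i$ in one group have diameter $O(2^{-t})$. Hence each level occupies $O(2^{dt})$ dyadic cubes of depth $t$.

Take one copy of the tree of dyadic cubes for each level. Every node has $4^d$ children. For a node $v$ of depth $t$ in tree $j$, let $n_v$ be the number of rows of level $j$ with $p_i$ in its cube, and set

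$$u_v:=2^{-j}4^{-t}n_v,\qquad R:=\varepsilon^{-d/2},\qquad \eta:=\frac{\varepsilon}{JR}.$$

The *signature* of the contact pair consists of the sequence $(T_j)$ and all the integers $q_v:=\lfloor u_v/\eta\rfloor$.

Call $v$ *heavy* if $q_v\ge1$. The parent of a heavy node is heavy. Let $\mathcal F$ be the forest consisting of the $J$ roots and all children of heavy nodes. It is determined by the signature, and its internal nodes are exactly the heavy nodes. We count signatures by a tree encoding in the style of Cohen et al. [9].

**Lemma 2.3.** *We have $|\mathcal F|=O(JR)$, and there are $2^{O(JR)}$ signatures.*

*Proof.* Let $m_j$ be the value of $u$ at the root of tree $j$. Then $\sum_jm_j\le2$, and the values at depth $t$ in tree $j$ sum to $4^{-t}m_j$. Let $H(s)$ count the nodes with $u_v\ge s$, and let $\theta:=d/(d+2)$. Summing two geometric series and then using the concavity of $m\mapsto m^\theta$ gives

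$$H(s)\le\sum_j\sum_{t\ge0}\min\Big\{O(2^{dt}),\ \frac{m_j}{4^ts}\Big\}=O\Big(\sum_j(m_j/s)^\theta\Big)=O\big(J\,(Js)^{-\theta}\big).$$

Since $(J\eta)^{-\theta}=R$, we get $H(2^r\eta)=O(2^{-\theta r}JR)$. In particular $|\mathcal F|\le J+4^dH(\eta)=O(JR)$.

Now list the $q_v$ for $v\in\mathcal F$ in depth-first order, in binary with separators. The list determines $\mathcal F$, and $q_v=0$ outside $\mathcal F$. The positive $q_v$ have $\sum_{r\ge0}H(2^r\eta)=O(JR)$ binary digits in total. So the list takes $O(JR)$ bits, and $(T_j)$ takes $O(J)$ more. ∎

**Lemma 2.4.** *There is a constant $C\ge1$, depending only on $d$, such that any two contact pairs with the same signature have a partial matching of cost at most $C\varepsilon$.*

*Proof.* The pairs share $(T_j)$ and $\mathcal F$, and $|u_v-u'_v|<\eta$ at every node. We use the usual bottom-up matching on a dyadic tree. At each node $v$ of $\mathcal F$, after its children have been processed, match as many of the remaining rows in $v$ as possible. This leaves $|n_v-n'_v|$ of them unmatched.

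By (5), a pair of rows matched at depth $t$ in tree $j$ costs

$$4\sqrt d\,2^{-j}\langle a_i-a'_k,\ b_i-b'_k\rangle\le 16\,d^{3/2}\,2^{-j}4^{-t}.$$

The total cost has four kinds of contributions.

- At a leaf $v$, at most $n_v$ pairs are matched. They cost $O(u_v)=O(\eta)$, since $v$ is not heavy.
- At an internal node, at most $\sum_c|n_c-n'_c|$ pairs are matched, where $c$ runs over its children. They cost $O(\sum_c|u_c-u'_c|)=O(\eta)$.
- The rows left unmatched at the root $v$ of tree $j$ cost at most $2^{-j}|n_v-n'_v|<\eta$.
- The rows without a level stay unmatched and cost at most $2\varepsilon$.

The total is $O(\eta|\mathcal F|)+2\varepsilon=O(\varepsilon)$. ∎

*Proof of Theorem 2.1.* Carry out the construction with $\varepsilon/(2C)$ in place of $\varepsilon$. For each signature that occurs, choose one contact pair $(X',W')$ and put $W'$ in $\mathcal W$. Lemma 2.3 gives the bound on $|\mathcal W|$, and $\|X\|_{W'}\le\|X\|$ because $\|W'\|_*=1$.

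If $\|X\|=1$, extend $X$ to a contact pair and take the chosen pair with the same signature. Lemmas 2.2 and 2.4 give $\|X\|_{W'}\ge1-\varepsilon/2\ge(1+\varepsilon)^{-1}$. The formulation imposes (2) with $\lambda=1$ for each member of $\mathcal W$. ∎

**Sorting networks do not extend to two columns.** For $d=1$, a sorting network replaces (2) by $O(n\log n)$ inequalities. No such saving is possible in general for $d=2$.

**Proposition 2.5.** *Let $n=2m\ge4$, and let $W$ have the rows $(1,1),(1,2),\dots,(1,m)$ and $m$ zero rows. Every exact linear formulation of the unit ball of $\|\cdot\|_W$ has size at least $n^2/4$.*

*Proof.* For $i,t\in[m]$, let $W^{i,t}$ be the row permutation of $W$ that has $(1,t)$ in position $m+i$ and $(1,r)$ in position $r$ for each $r\ne t$. For $i,s\in[m]$, form $X^{i,s}$ by placing $(-s-\frac12,1)$ in positions $s+1,\dots,m$ and $m+i$, placing zero elsewhere, and then adding $(m+1,0)$ to every row.

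The added vector makes all inner products in (1) nonnegative and contributes $m(m+1)$ under every permutation. Hence $\|X^{i,s}\|_W=m(m+1)+\sum_{r>s}(r-s-\frac12)$, and

$$\|X^{i,s}\|_W-\langle X^{i,s},W^{k,t}\rangle=\begin{cases}(s+\frac12-t)_+&k=i,\\ (t-s-\frac12)_+&k\ne i.\end{cases}$$

Up to row scaling, this is an $m^2\times m^2$ matrix of slacks of the unit ball. Its diagonal is positive, and of any two symmetrically placed off-diagonal entries at least one is zero. So its nonnegative rank is at least $m^2$. By Yannakakis's theorem [20], this rank is a lower bound on the size of a formulation. ∎

## 3 Extended Formulations via Expanders

For $d=1$ and a constant factor, the size can be brought down to the order needed for the $\ell_1$ norm.

**Theorem 3.1.** *For $\delta\in(0,1]$, every symmetric norm on $\mathbb{R}^n$ has a $(2+\delta)$-approximate linear formulation of size $O(n\,\delta^{-1}\log(2/\delta))$.*

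For a vector $x$ and $s\ge0$, let

$$F_x(s):=\int_0^\infty\min\big\{s,\ \#\{i:|x_i|>\tau\}\big\}\,d\tau=\min_{\tau\ge0}\Big\{s\tau+\sum\nolimits_i(|x_i|-\tau)_+\Big\}. \tag{6}$$

For integer $s$, this is the sum of the $s$ largest magnitudes. The function $F_x$ is concave and nondecreasing, and $F_x(s)/s$ is nonincreasing. We use Fan's dominance theorem [11]: if $F_x(k)\le F_y(k)$ for all $k\in[n]$, then $\|x\|\le\|y\|$ for every symmetric norm. We call $y$ *sorted* if $y_1\ge\dots\ge y_n\ge0$, and let $L:=\lceil\log_2n\rceil$.

**A universal set of atoms.** We first apply the zigzag approximation of Kolmogorov and Tikhomirov [14] on a logarithmic scale.

**Lemma 3.2.** *There is a set $\mathcal Y$ of fewer than $2n$ sorted vectors such that, for each $x$ with $\|x\|_\infty=1$, some $y\in\mathcal Y$ satisfies $F_x(k)\le F_y(k)\le2F_x(k)$ for all $k\in[n]$.*

*Proof.* For $0\le j\le L$, let $G(2^j)$ be the least power of two that is at least $F_x(2^j)$. Set $G(0)=0$ and interpolate linearly. Then $G(1)=1$ and each ratio $G(2^{j+1})/G(2^j)$ is $1$ or $2$. So there are at most $2^L<2n$ possible functions $G$.

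On $[0,1]$ we have $G=F_x$. On each interval $[2^j,2^{j+1}]$, either $G(s)$ or $G(s)/s$ is constant, so $G/F_x$ is monotone there. The inequalities $F_x\le G\le2F_x$ therefore extend from the endpoints to the whole interval.

Let $\hat G$ be the least concave majorant of $G$ on $[0,n]$. It is nondecreasing, and $\hat G\le2F_x$ because $2F_x$ is concave. Take $y_k:=\hat G(k)-\hat G(k-1)$. ∎

**Replacing the sorting network.** It remains to impose $F_x(k)\le F_y(k)$ approximately, for all $k$ at once, with $O(n)$ inequalities. We test small values of $k$ on shortened versions of $x$, obtained by taking maxima over the neighborhoods of a lossless expander (see [7]).

We need the following standard fact. For even $N$ and an integer $\Delta\ge3$, there are sets $\Gamma(i)\subseteq[N/2]$ of size at most $\Delta$, one for each $i\in[N]$, such that

$$\Big|\bigcup\nolimits_{i\in S}\Gamma(i)\Big|\ge(\Delta-2)|S|\qquad\text{whenever }|S|\le N/(100\Delta^4). \tag{7}$$

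To see this, let each $i$ draw $\Delta$ independent uniform elements. A set of size $s$ can violate (7) only if at least $2s$ of its draws repeat earlier ones. The probability that some admissible set of size $s$ does so is at most

$$\binom Ns\binom{\Delta s}{2s}\Big(\frac{2\Delta s}N\Big)^{2s}\le\Big(\frac{e^3\Delta^4s}N\Big)^s\le4^{-s},$$

and these bounds sum to less than one.

**Lemma 3.3.** *There is a linear system in $x,y\in\mathbb{R}^n$ and auxiliary variables, with $O(n\,\delta^{-1}\log(2/\delta))$ inequalities, that has the following properties for sorted $y$. It is feasible if $F_x(k)\le F_y(k)$ for all $k\in[n]$. If it is feasible, then $F_x(k)\le(1+\delta)F_y(k)$ for all $k\in[n]$.*

*Proof.* Pad $x$ with zeros to length $2^L$. Let $A:=\lceil10/\delta\rceil$, and for $0\le\ell\le L$ set

$$N_\ell:=2^{L-\ell},\qquad\Delta_\ell:=A(\ell+1)^2,\qquad P_\ell:=\prod_{i<\ell}\Delta_i,\qquad K_\ell:=\frac{N_\ell}{100\Delta_\ell^4P_\ell}.$$

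The $K_\ell$ decrease and $K_L<1$. Let $\ell(k)$ be the first $\ell$ with $K_\ell<k$. For $\ell<L$, choose $\Gamma_\ell$ satisfying (7) with parameters $N_\ell$ and $\Delta_\ell$. Let $\mathcal K$ consist of the terms up to $n$ of the sequence $k_1=1$, $k_{i+1}=\lfloor(1+1/A)k_i\rfloor+1$.

The system has variables $z^\ell\in\mathbb{R}_+^{N_\ell}$ and constraints

$$z^0_i\ge|x_i|\qquad\text{for } i\in[N_0], \tag{8}$$

$$z^{\ell+1}_b\ge z^\ell_i\qquad\text{for }\ell<L,\ i\in[N_\ell],\ b\in\Gamma_\ell(i), \tag{9}$$

$$F_{z^{\ell(k)}}(kP_{\ell(k)})\le P_{\ell(k)}\,(y_1+\dots+y_k)\qquad\text{for }k\in\mathcal K. \tag{10}$$

By (6), each constraint (10) takes $O(N_{\ell(k)})$ linear inequalities. The values of $k$ with $\ell(k)=\ell$ lie within a factor $100\Delta_\ell^4$ of each other, so $O(A\log\Delta_\ell)$ of them belong to $\mathcal K$. The total size is $O\big(\sum_\ell N_\ell(\Delta_\ell+A\log\Delta_\ell)\big)=O(nA\log A)$.

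Suppose $F_x(k)\le F_y(k)$ for all $k$, and choose each $z^\ell$ as small as (8) and (9) allow. The number of entries above any threshold grows by a factor of at most $\Delta_\ell$ from $z^\ell$ to $z^{\ell+1}$. So (6) gives $F_{z^{\ell+1}}(\Delta_\ell s)\le\Delta_\ell F_{z^\ell}(s)$, and (10) follows.

Conversely, take any feasible solution. For $\ell<\ell(k)$, the integer $s=kP_\ell$ is at most $N_\ell/(100\Delta_\ell^4)$. Applying (7) at each threshold in (6) gives $F_{z^{\ell+1}}(\Delta_\ell s)\ge(\Delta_\ell-2)F_{z^\ell}(s)$. Since $\prod_\ell(1-2/\Delta_\ell)\ge1-4/A$, we obtain $(1-4/A)F_x(k)\le F_y(k)$ for $k\in\mathcal K$.

For any $k\in[n]$ there is $k'\in\mathcal K$ with $k'\le k\le(1+1/A)k'$. Therefore

$$F_x(k)\le\frac k{k'}F_x(k')\le\frac{1+1/A}{1-4/A}\,F_y(k)\le(1+\delta)F_y(k).\qquad∎$$

*Proof of Theorem 3.1.* Take the system of Lemma 3.3 with $\delta/2$ in place of $\delta$, and add

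$$y=\sum_{v\in\mathcal Y}\mu_v\,v,\qquad\mu\ge0,\qquad\sum_{v\in\mathcal Y}\mu_v\|v\|\le2. \tag{11}$$

Then $y$ is sorted and $\|y\|\le2$, so every feasible $x$ has $\|x\|\le2+\delta$ by Fan's theorem.

The point $x=0$ is feasible. If $0<\|x\|\le1$, Lemma 3.2 gives a multiple $y$ of a single atom with $F_x\le F_y\le2F_x$ on $[n]$. It has $\|y\|\le2$, so $x$ is feasible. ∎

## 4 Lower Bounds via Counting

We now allow a much larger class of models. A *convex formulation of size $N$* may use:

- any auxiliary variables and linear equations;
- one linear matrix inequality of order at most $N$;
- $N$ constraints $L_j(z)\in C_j$, where $z$ is the vector of all variables, $L_j$ is an affine map to $\mathbb{R}^3$, and $C_j\subseteq\mathbb{R}^3$ is any convex set.

The sets $C_j$ may depend on the norm. This class covers linear inequalities and exponential and power cones. Several matrix inequalities can be combined block-diagonally, and an $\ell_p$ cone on $m$ variables splits into $O(m)$ three-dimensional constraints.

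**Theorem 4.1.** *For each $d\ge1$ there is $c>0$ such that the following holds whenever $n^{-1/d}\le\varepsilon\le c$. There is a row-symmetric norm on $\mathbb{R}^{n\times d}$, with $(1-3\varepsilon)\|X\|_F\le\|X\|\le\|X\|_F$, for which every $(1+\varepsilon)$-approximate convex formulation has size at least $n^{c\,\varepsilon^{-d/2}}$.*

We build many norms by cutting orbits of caps off a Euclidean ball. We then adapt the counting method of Rothvoß [18] and Briët, Dadush and Pokutta [5].

**Many separated orbits.** The factor $\log n$ in the exponent comes from using many scales at once.

**Lemma 4.2.** *For $c$ small enough and $n^{-1/d}\le\varepsilon\le c$, there are matrices $V_a\in\mathbb{R}^{n\times d}$, indexed by a set $\mathcal C$ with $n^{\Omega(\varepsilon^{-d/2})}\le|\mathcal C|\le2^n$, such that $\|V_a\|_F=1$ and $\|V_a\|_{V_b}\le1-3\varepsilon$ for $a\ne b$.*

*Proof.* Let $h:=\lfloor(3072\,d\,\varepsilon)^{-1/2}\rfloor$ and $J:=\lfloor\frac14\log_2n\rfloor$. Both are positive for small $c$, and $h^d4^J\le n$. Define $M:=Jh^d\le n$ *sites*

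$$2^{-j}(\mathbf 1+k/h)\in\mathbb{R}^d,\qquad 0\le j<J,\quad k\in\{0,\dots,h-1\}^d.$$

A site of scale $j$ has length less than $2^{1-j}\sqrt d$. It is at distance at least $2^{-j-1}/h$ from every other site, from the negative of every site, from $0$, and from every vector of length at least $3\sqrt d$.

Greedy selection and Hoeffding's inequality give a family $\mathcal C$ of at least $e^{M/8}$ sets of sites whose pairwise symmetric differences have size at least $M/4$. Note that $M=\Omega(\varepsilon^{-d/2}\log n)$.

For $a\in\mathcal C$, build $X_a$ as follows. Each site of scale $j$ in $a$ is used as a row $4^j$ times. These rows number at most $n/3$, and their squared lengths sum to at most $4dM$. Add one row that brings the sum to exactly $16dM$; this row has length at least $3\sqrt d$. Fill the rest of the matrix with zero rows.

Let $g$ be a signed permutation. Each site of scale $j$ in $a\setminus b$ contributes at least $4^j(2^{-j-1}/h)^2=1/(4h^2)$ to $\|X_a-gX_b\|_F^2$. Since $\|X_a-gX_b\|_F=\|X_b-g^{-1}X_a\|_F$, the same argument applies to $b\setminus a$. One of these two sets has at least $M/8$ sites, so $\|X_a-gX_b\|_F^2\ge M/(32h^2)$.

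With $V_a:=X_a/\sqrt{16dM}$, we get $\langle V_a,gV_b\rangle\le1-1/(1024\,d\,h^2)\le1-3\varepsilon$. ∎

For each nonempty proper subset $\mathcal A$ of $\mathcal C$, define the row-symmetric norm

$$\|X\|_{\mathcal A}:=\max\Big\{(1-3\varepsilon)\|X\|_F,\ \max_{b\in\mathcal C\setminus\mathcal A}\|X\|_{V_b}\Big\}. \tag{12}$$

It is at most $\|X\|_F$. Moreover, $\|V_a\|_{\mathcal A}$ equals $1-3\varepsilon$ for $a\in\mathcal A$ and equals $1$ otherwise.

**Small formulations have short descriptions.** A formulation may have arbitrary real coefficients, so we must first reduce it to a finite description.

**Lemma 4.3.** *If $\|\cdot\|_{\mathcal A}$ has a $(1+\varepsilon)$-approximate convex formulation of size $N$, then $\mathcal A$ can be recovered from the fixed family $(V_a)$ and $(Nnd/\varepsilon)^{C_0}$ bits, where $C_0$ is an absolute constant.*

*Proof.* For $a,b\in\mathcal C$, let

$$\sigma(b,a):=1+\varepsilon-\frac{\langle V_b,V_a\rangle}{1-3\varepsilon}.$$

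This matrix does not depend on $\mathcal A$. It has rank at most $nd+1$, its entries are at most $3$, and $\sigma(a,a)\le-2\varepsilon$.

*Step 1: factorization.* For each $a\in\mathcal A$, choose a feasible point $z_a$ that projects to $V_a/(1-3\varepsilon)$. Replace each $C_j$ by the polytope $\operatorname{conv}\{L_j(z_a):a\in\mathcal A\}$. The $z_a$ remain feasible, and the inequality $\langle V_b,X\rangle\le1+\varepsilon$ remains valid for each $b\notin\mathcal A$.

Write the matrix inequality as $L_0(z)\succeq0$. The ranges of all feasible matrices $L_0(z)$ lie in the range of one of maximum rank. We add linear equations enforcing this and restrict $L_0$ to that range. Then $L_0$ is positive definite at some feasible point, or has order zero and can be dropped.

By Lagrange duality under Slater's condition, for each $b\notin\mathcal A$ there is $A_b\succeq0$ such that

$$1+\varepsilon-\langle V_b,X\rangle-\langle A_b,L_0(z)\rangle$$

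is nonnegative on the polyhedron defined by the other constraints. By Farkas's lemma, on that polyhedron it equals $\sum_{j=1}^Nf_{b,j}(L_j(z))$, with each $f_{b,j}$ affine and nonnegative on $C_j$. Evaluating at $z_a$ and writing $Q_a:=L_0(z_a)$ gives

$$\sigma(b,a)=\langle A_b,Q_a\rangle+\sum_{j=1}^N\sigma_j(b,a)\qquad(b\notin\mathcal A,\ a\in\mathcal A). \tag{13}$$

Each matrix $\sigma_j$ has rank at most $4$. Every term on the right is nonnegative, and hence lies in $[0,3]$.

*Step 2: rescaling.* Restrict all $A_b$ and $Q_a$ to the range of $\sum_aQ_a$, and let $\bar Q$ maximize the determinant over $\operatorname{conv}\{Q_a\}$. Replace $Q_a$ by $\bar Q^{-1/2}Q_a\bar Q^{-1/2}$ and $A_b$ by $\bar Q^{1/2}A_b\bar Q^{1/2}$. This preserves (13) and makes the maximizer equal to $I$. First-order optimality gives $\operatorname{tr}Q_a\le N$. Since $I\in\operatorname{conv}\{Q_a\}$, we also have $\operatorname{tr}A_b\le3$.

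*Step 3: selecting rows.* For $b\notin\mathcal A$, concatenate $(\sigma(b,a))_{a\in\mathcal C}$, the entries of $A_b$, and the rows $\sigma_j(b,\cdot)$ into one vector $\rho_b$. These vectors span a space of dimension $m\le nd+1+N^2+4N$. Choose among them a basis $\rho_{b_1},\dots,\rho_{b_m}$ of maximum volume. By Cramer's rule, every $\rho_b$ has coefficients in $[-1,1]$ in this basis.

Define the following subsets of $\mathbb{R}^m$:

$$Z_0:=\{(\langle A_{b_i},Q\rangle)_i:\ Q\succeq0,\ \operatorname{tr}Q\le N\},\qquad Z_j:=\{(\sigma_j(b_i,a))_i:\ a\in\mathcal A\}.$$

Let $Z:=Z_0+Z_1+\dots+Z_N$, and let $s(a):=(\sigma(b_i,a))_i$ for $a\in\mathcal C$.

If $a\in\mathcal A$, then $s(a)\in Z$ by (13). If $a\notin\mathcal A$, write $\rho_a=\sum_i\xi_i\rho_{b_i}$ with $|\xi_i|\le1$. The functional $\xi$ is nonnegative on each of $Z_0,\dots,Z_N$, while $\langle\xi,s(a)\rangle=\sigma(a,a)\le-2\varepsilon$. So $s(a)$ is at $\ell_\infty$ distance at least $2\varepsilon/m$ from $Z$.

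It follows that $\mathcal A$ is determined by $b_1,\dots,b_m$ together with approximations of $Z_0,\dots,Z_N$, each within $\ell_\infty$ Hausdorff distance $\tau:=\varepsilon/(2m(N+1))$.

*Step 4: rounding.* The indices $b_i$ take at most $mn$ bits. To describe $Z_0$, record the entries of the $A_{b_i}$, which lie in $[-3,3]$, to accuracy $\tau/N^2$.

For $j\ge1$, the set $Z_j$ lies in $[0,3]^m$ and in a subspace of dimension at most $4$. By the volume bound, it contains a $\tau/2$-net of at most $(1+12/\tau)^4$ points. Record these points to accuracy $\tau/2$. The total number of bits is polynomial in $N$, $nd$ and $1/\varepsilon$. ∎

*Proof of Theorem 4.1.* Suppose all $2^{|\mathcal C|}-2$ norms (12) have formulations of size $N$. Different sets $\mathcal A$ need different descriptions, so Lemma 4.3 gives $|\mathcal C|-2\le(Nnd/\varepsilon)^{C_0}$. Lemma 4.2 and $1/\varepsilon\le n$ then give $N\ge n^{\Omega(\varepsilon^{-d/2})}/(dn^2)$. For $c$ small enough, this is at least $n^{c\,\varepsilon^{-d/2}}$. ∎

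## 5 Consequences and Observations

The case $d=1$ settles the order of three related quantities. The third concerns a question of Pisier on the metric entropy of symmetric norms. Rudelson [19] answered it by bounding the size of a $t$-separated family by $\exp\exp(O(\log^2n/\log t))$ for $t\ge2$. We obtain matching bounds at small distances.

**Corollary 5.1.** *There is $c>0$ such that, for $1/n\le\varepsilon\le c$, each of the following is $n^{\Theta(1/\sqrt\varepsilon)}$:*

*(a) the worst-case number of OWL norms whose maximum approximates a symmetric norm on $\mathbb{R}^n$ within $1+\varepsilon$;*

*(b) the worst-case order of a $(1+\varepsilon)$-approximate semidefinite formulation for a symmetric norm of the singular values of an $n\times n$ matrix;*

*(c) the logarithm of the largest number of symmetric norms on $\mathbb{R}^n$ with pairwise Banach–Mazur distances at least $1+\varepsilon$.*

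*Proof.* Part (a) follows from Theorems 2.1 and 4.1 together with (2).

For (b), an OWL norm of the singular values is a nonnegative combination of $n$ Ky Fan norms. Each of these has a semidefinite formulation of order $O(n)$ [3], which gives the upper bound. For the lower bound, restrict to diagonal matrices and apply Theorem 4.1.

For the upper bound in (c), scale each norm so that the coordinate vectors have norm one. Apply Theorem 2.1 with $\varepsilon/10$. The weights lie in $[-1,1]$, and we round them toward zero to multiples of $\varepsilon/(10n)$. Since $\|x\|_1\le n\|x\|$, the rounded maximum lies between $(1-\varepsilon/5)\|x\|$ and $\|x\|$. There are $\exp(n^{O(1/\sqrt\varepsilon)})$ possible outcomes, and two norms with the same outcome are at distance less than $1+\varepsilon$.

For the lower bound, use the norms (12). If those of $\mathcal A$ and $\mathcal A'$ are at distance less than $1+\varepsilon$, some matrix $T$ satisfies

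$$\|x\|_{\mathcal A'}\le\|Tx\|_{\mathcal A}\le(1+\varepsilon)\|x\|_{\mathcal A'}\qquad\text{for all }x.$$

Then $\|T\|_{\rm op}\le2$, and $\|TV_a\|_{\mathcal A}$ is at most $1-2\varepsilon$ for $a\in\mathcal A'$ and at least $1$ otherwise. Given $\mathcal A$, the entries of $T$ to accuracy $\varepsilon/(2n)$ therefore determine $\mathcal A'$. So each norm is close to at most $n^{O(n^2)}$ others. Greedy selection leaves $(2^{|\mathcal C|}-2)/n^{O(n^2)}$ separated norms, which suffices when $c$ is small. ∎

We close with some observations on using these results and on what they leave open.

- The formulation of Theorem 3.1 depends on the norm only through the last inequality of (11). Its coefficients require fewer than $2n$ evaluations of the norm, at points fixed in advance.
- Theorem 2.1 is an existence statement, but its proof also bounds constraint generation. Suppose we add (2) for a subgradient $W$ at $X$ whenever the current model underestimates $\|X\|$ by a factor greater than $1+\varepsilon$. Each addition has a new signature. So there are at most $(n/\varepsilon)^{O(\varepsilon^{-d/2})}$ additions over any sequence of points.
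- Consider the infimum of the factors at which all symmetric norms have linear formulations of size $O(n)$. By Theorems 3.1 and 4.1, it is greater than $1$ and at most $2$. We do not know its value, or the best constants in our exponents.
- The hard norms in Theorem 4.1 are not explicit. Particular norms can be much easier, as the exact formulations of [15] show.
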